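\documentclass{article}
\usepackage{amsfonts,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\e}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Singular Infinite Horizon Quadratic Control with Known Disturbances and a Positive Definite State Cost:\\ Sharp Limits of the Regularization Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An infinite horizon linear-quadratic problem with a known disturbance is studied, in which some control coordinates carry no cost. Glizer and Kelis solved it by giving these coordinates a sufficiently small weight $\e^2$. We determine how small $\e$ has to be. The coefficients are assumed to be bounded by a number $a$. The weights of the state and of the regular controls are uniformly positive definite and normalized, while no margin of stabilizability is required. As the state dimension $n$ grows, the guaranteed range of $\e$ in which the second feedback of Glizer and Kelis stabilizes the system is asymptotic to $\pi/(4an)$. For $\e=\theta/n$, with zero initial value and disturbance in the fast mode, the worst ratio of the regularized value to the singular infimum tends to $\sec^2\rho$, where $\rho\tan\rho=2a\theta$. Every problem with a scalar control obeys the same laws, with $2an$ replaced by one number computed from the reduced problem. For $r$ controls, bounds independent of $n$ are derived. They contain an unavoidable factor $\ln r$, whose exact coefficient is found. Tracking by a chain of integrators serves as an example.
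\end{abstract}

\section{Introduction}

This paper deals with a linear time-invariant system subject to a known additive disturbance, and with an infinite horizon quadratic cost in which a part of the control coordinates is free of charge. Glizer and Kelis \cite{GK} treated this singular problem by assigning the weight $\e^2$ to the free coordinates. They proved that the regularized value exceeds the singular infimum by $O(\e)$. From a regular problem of smaller dimension they also constructed state-feedback controls that are admissible for sufficiently small $\e$ and minimizing as $\e\to0$. The error constant and the range of $\e$ depend on the problem in an unspecified way. The Riccati solution behind the design is unbounded near unstabilizable systems, and it can be exponentially large in the dimension even for integrator-like systems \cite{Ts}. It is therefore not evident that any uniform guarantee exists.

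Three lines of earlier work are close to this question. The first is the asymptotic theory of cheap and partial cheap control (see e.g. \cite{JO,OR,SS,GKbook,GT}), including its connection with Bode integrals \cite{Ser}. There the system is fixed and $\e\to0$. The second is due to Guerra and Sarychev \cite{GS}, who found the exponents with which the norms of minimizing controls must grow. For a positive definite state cost their exponent is $1/2$, which corresponds to an error of the first order in $\e$. Thus the constants and the range of $\e$, rather than the power of $\e$, are open to improvement. The third line gives numerical information on a given singularly perturbed system: Lyapunov estimates of the stability range \cite{SK}, the singular perturbation margin \cite{YZH}, and duality bounds on the optimal value \cite{HP}. We are not aware of earlier sharp bounds that are uniform over a class of these singular problems.

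Here such bounds are obtained for problems with bounded coefficients and uniformly positive definite weights of the state and of the regular controls. The distance to unstabilizability turns out to be irrelevant. The guaranteed range of $\e$ is of the order $1/n$, and we find both its exact constant and the exact worst loss in the cost on this scale (Theorem \ref{dim}). For a scalar control, the same formulas describe each individual problem (Theorem \ref{scalar}). For $r$ controls, a new obstruction appears: the range of $\e$ can shrink like $2\pi/\ln r$ even though the first-order term of the relative error stays bounded (Theorem \ref{many}).

The main step is to show that, in the metric of the reduced Riccati solution, the slow dynamics matrix is a triangular truncation plus a uniformly bounded matrix. The tools applied after this step are classical. Triangular models, and bounds by sums of eigenvalues with harmonic weights, go back to Liv\v{s}ic, Matsaev, Gohberg and Krein; see \cite{GoKr}. Lemma \ref{tri}(a) and the extremal harmonics of Section 4.3 are variants of their estimates and examples. For the logarithmic growth of triangular truncation see also \cite{KP}. The norm of the Volterra pencil used in Lemma \ref{tri}(b) is known \cite{LT}. We prove the versions that we need.

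Section 2 states the problem. Section 3 brings the reduced problem to a triangular form, and Section 4 uses this form to analyze the regularization. The main theorems are in Section 5, an example is in Section 6, and conclusions are in Section 7. Three longer proofs are deferred to the Appendices.

\section{Problem Statement}

\subsection{Original control problem and main assumptions}

We start from the form to which the problem is reduced in \cite[Section 2]{GK}:
\begin{align}
\dot x&=A_1x+A_2y+\widetilde Bv+f_1(t), & x(0)&=x_0,\label{x}\\
\dot y&=A_3x+A_4y+Hv+w+f_2(t), & y(0)&=y_0,\label{y}
\end{align}
\begin{equation}\label{J}
J(u)=\int_0^{+\infty}\big(x^TD_1x+y^TD_2y+v^T\widetilde Gv\big)dt.
\end{equation}
The control $u=\col(v,w)\in\mathbb R^r$ consists of the regular part $v\in\mathbb R^q$, $0\le q<r$, and the singular part $w$. The state has dimension $n$. Its slow part is $x\in\mathbb R^N$, $N=n-r+q\ge1$, and its fast part is $y\in\mathbb R^{r-q}$. The weights are symmetric, and $\widetilde B=\col(0,I_q)$. Put
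\[
\bar B=(\widetilde B,A_2),\qquad \Theta=\diag(\widetilde G,D_2).
\]
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the $L^2$-norm.

For a given number $a\ge1$, we assume:

(\textbf{A1}) $\|A_i\|\le a$, $i=1,\dots,4$, and $\|H\|\le a$;

(\textbf{A2}) the eigenvalues of $D_1$, $D_2$, $\widetilde G$ lie in $[1/a,a]$, and $\lambda_{\min}(D_2)=1$;

(\textbf{A3}) the pair $(A_1,\bar B)$ is stabilizable;

(\textbf{A4}) $f_1$ and $f_2$ are measurable and bounded by a decaying exponential.

The equality in (A2) is a normalization, achieved by scaling $J$ and $\e$. The class of all problems satisfying (A1)--(A4), of all dimensions, is denoted by $\mathcal C(a)$. \emph{Throughout, $c$, $c_*$, $c_1$, $c_2$ and $\e_0\le1$ are positive constants depending on $a$ only.} The value of $c$ may change from line to line.

A control is admissible if it and the resulting trajectory belong to $L^2$. Since the initial state and the disturbance are known, open-loop and state-feedback controls give the same infimum $J^*$ of (\ref{J}).

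\subsection{Regularization}

The Partial Cheap Control Problem (PCCP) consists in minimizing
\[
J_\e(u)=J(u)+\e^2\|w\|_2^2.
\]
Its optimal value is $J_\e^*$. The Reduced Optimal Control Problem (ROCP) consists in minimizing (\ref{J}) subject to (\ref{x}) alone, with $\col(v,y)$ as the control. Let $P>0$ be the stabilizing solution of its Riccati equation
\begin{equation}\label{ric}
PA_1+A_1^TP-PS_0P+D_1=0,\qquad S_0=\bar B\Theta^{-1}\bar B^T.
\end{equation}
Let $h$ be the exponentially decaying solution of $\dot h=-(A_1-S_0P)^Th-Pf_1$.

By \cite[Sections 4 and 5]{GK}, $J^*$ equals the optimal value of the ROCP, $J_\e^*-J^*=O(\e)$ for each fixed problem, and the feedback $u_\e$ given by
\begin{equation}\label{fb}
v=-\widetilde G^{-1}\widetilde B^T(Px+h),\qquad
w=-\frac1\e\Big(D_2^{1/2}y+D_2^{-1/2}A_2^T(Px+h)\Big)
\end{equation}
is minimizing as $\e\to0$. This is the control $u_{\e,2}$ of \cite{GK}. For $q=0$ it coincides with their other control $u_{\e,1}$. The slow and fast matrices of the closed loop are $A_1-S_0P$ and $-D_2^{1/2}$. Both are Hurwitz, so the closed-loop matrix is Hurwitz for small $\e$ \cite[Chapter 2]{KKO}.

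\subsection{Objectives of the paper}

\begin{definition}
The \emph{admissibility threshold} $\hat\e\in(0,+\infty]$ is the infimum of those $\e>0$ for which the closed-loop matrix of (\ref{x}), (\ref{y}), (\ref{fb}) is not Hurwitz. The \emph{cost ratio} is
\[
R(\e)=\sup\big\{J_\e^*/J^*:\ (x_0,f_1)\ne0,\ y_0=0,\ f_2=0\big\}.
\]
\end{definition}

The Hurwitz property means precisely that $u_\e$ is admissible for every initial state. The data $y_0$ and $f_2$ do not affect $J^*$, so they are accounted for by additive terms in Theorem \ref{upper}. Our objectives are:\newline
(I) to bound $1/\hat\e$, $R(\e)$ and $J(u_\e)-J^*$ uniformly over $\mathcal C(a)$;\newline
(II) to construct problems showing that the bounds on $1/\hat\e$ and $R(\e)$ are sharp.

\begin{remark}\label{needed}
The lower bound on $D_1$ cannot simply be omitted. Let $\dot x=y$, $\dot y=x+w$, $D_1=\mu^2$, $D_2=1$, $y_0=0$. Then $P=\mu$, $J^*=\mu x_0^2$ and $\hat\e=\mu$. Every admissible control satisfies $x_0=-\int_0^\infty \exp(-t)w\,dt$, whence $R(\e)\ge2\e^2/\mu$. Both quantities degenerate as $\mu\to0^+$.
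\end{remark}

\section{Transformation of the Reduced Problem}

\subsection{Normalized variables}

Put
\[
\hat A=P^{1/2}A_1P^{-1/2},\qquad \hat B=P^{1/2}\bar B\Theta^{-1/2},\qquad \hat F=D_1^{1/2}P^{-1/2}.
\]
Equation (\ref{ric}) becomes
\begin{equation}\label{lossless}
\hat A+\hat A^T=\hat B\hat B^T-\hat F^T\hat F.
\end{equation}
By $\sigma_1\ge\dots\ge\sigma_r\ge0$ we denote the eigenvalues of the $r\times r$ matrix
\[
\Sigma=\hat B^T\hat B=\Theta^{-1/2}\bar B^TP\bar B\Theta^{-1/2}.
\]
We introduce the variables
\[
\xi=P^{1/2}x+P^{-1/2}h,\qquad \eta=\Theta^{1/2}\col(v,y),\qquad \varphi=D_1^{1/2}P^{-1}h,
\]
and the vectors $\xi_0=\xi(0)$, $\eta_0=\col(0,D_2^{1/2}y_0)$.

\begin{lemma}\label{normal}
Let (A1)--(A4) hold. Then $\|P^{-1}\|\le c$, and there are matrices $A'$, $B'$, $L$ of norm at most $c$ such that
\begin{equation}\label{inter}
\hat F\hat A=A'\hat F,\qquad \hat F\hat B=B',\qquad (\hat A-\hat B\hat B^T)\hat F^T=-\hat F^TL.
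\end{equation}
Equation (\ref{x}) is equivalent to
\begin{equation}\label{xi}
\dot\xi=\hat A\xi+\hat B\eta+\hat F^T\varphi,
\end{equation}
and $\hat F\xi-\varphi=D_1^{1/2}x$. Any $L^2$-functions $\xi,\eta,\varphi$ satisfying (\ref{xi}) obey
\begin{equation}\label{energy}
\|\hat F\xi-\varphi\|_2^2+\|\eta\|_2^2=|\xi(0)|^2+\|\varphi\|_2^2+\|\eta+\hat B^T\xi\|_2^2.
\end{equation}
In particular, $J^*=|\xi_0|^2+\|\varphi\|_2^2$ and $J(u)-J^*=\|\eta+\hat B^T\xi\|_2^2$.
\end{lemma}

\begin{proof}
The matrix $Y=P^{-1}$ satisfies $A_1Y+YA_1^T+YD_1Y=S_0$. Testing this on its leading eigenvector gives $\|Y\|^2/a-2a\|Y\|\le\|S_0\|\le c$. Hence $\|Y\|\le c$ and $\|\hat F\|\le c$. By (\ref{lossless}), the relations (\ref{inter}) hold with
\[
A'=D_1^{1/2}A_1D_1^{-1/2},\qquad B'=D_1^{1/2}\bar B\Theta^{-1/2},\qquad L=(A')^T+\hat F\hat F^T.
\]
By (\ref{ric}), the function $g=P^{-1}h$ satisfies $\dot g=(A_1+P^{-1}D_1)g-f_1$. Adding this to (\ref{x}) gives (\ref{xi}). Next, (\ref{lossless}) and (\ref{xi}) imply
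\[
\frac{d}{dt}|\xi|^2=|\eta+\hat B^T\xi|^2-|\eta|^2-|\hat F\xi-\varphi|^2+|\varphi|^2.
\]
Since $\xi,\dot\xi\in L^2$, integration yields (\ref{energy}). Its left-hand side is the cost (\ref{J}). In the ROCP, the stabilizing control $\eta=-\hat B^T\xi$ annihilates the last term.
\end{proof}

\subsection{Triangular form}

For a real or complex matrix $B$ with rows $b_k$, let $W(B)$ be the lower triangular matrix with the entries $b_kb_l^*$ for $k>l$ and $|b_k|^2/2$ for $k=l$. Thus $W(B)+W(B)^*=BB^*$. For an operator $X$, let
\[
\nu(X)=\sup_{|\xi|=1}\big(\re\xi^*X\xi+\im\xi^*X\xi\big),
\]
where $\xi$ is complex. Note that $|\nu(X)-\nu(X')|\le\sqrt2\|X-X'\|$. Finally, define
\begin{equation}\label{kappa}
\kappa(\theta_1,\dots,\theta_r)=\frac2\pi\sum_{j=1}^r\frac{\theta_j}{4j-3},
\end{equation}
and, for a number $\theta\ge0$,
\begin{equation}\label{Phi}
\Phi(\theta)=\sec\rho,\qquad\text{where }\ \rho\tan\rho=\theta,\quad 0\le\rho<\pi/2.
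\end{equation}

\begin{lemma}\label{tri}
The function $\Phi$ is increasing and $1$-Lipschitz. Let $B$ be real, let $\theta_1\ge\dots\ge\theta_r$ be the eigenvalues of $B^TB$, and let $X=W(B)$. Then:

(a) $\theta_1/2\le\nu(X)\le\kappa(\theta_1,\dots,\theta_r)$ and $\big|\|X\|-\nu(X)\big|\le\theta_1/2$;

(b) $\|I+X\|\le\Phi(\tr B^TB)$, and for $r=1$, $\|I+X\|\ge\Phi(\theta_1)-2\max_kb_k^2$;

(c) $1+\|X\|^2\le\|I+X\|^2\le1+\theta_1+\|X\|^2$.
\end{lemma}

This lemma is proved in Appendix A.

\begin{lemma}\label{structure}
Let (A1)--(A3) hold. There is an orthonormal basis of $\mathbb R^N$ in which $W=W(\hat B)$ has the following properties:

(a) $\|\hat A-W\|\le c$, and each row of $\hat B$ has norm at most $c$;

(b) $\|W\|\le c\ln(2+\|P\|)$;

(c) $\|W-W(\check B)\|\le c\sqrt{n\ln n}$ for a real matrix $\check B$ with $\tr\check B^T\check B\le2an+c$.
\end{lemma}

\begin{proof}
Let $p_0=\lambda_{\min}(P)\ge1/c$. Let $E_k$ be the spectral projection of $P$ for the interval $[4^kp_0,4^{k+1}p_0)$. Only the indices $0\le k<\ell$ occur, where $\ell\le c\ln(2+\|P\|)$. In the corresponding block decomposition,
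\[
\|E_k\hat AE_l\|\le a2^{k-l+1},\qquad \|E_k\hat F^T\hat FE_l\|\le c2^{-k-l}.
\]
The norm of a matrix supported on one block diagonal is the largest norm of its blocks. Summing over diagonals, we see that the block diagonal part and the strictly upper block part of $\hat A$ have norms at most $2a$. Any collection of blocks of $\hat F^T\hat F$ has norm at most $c$. Therefore (\ref{lossless}) shows that $\|E_k\hat B\|^2\le c$, and that the strictly lower block parts of $\hat A$ and $\hat B\hat B^T$ differ by at most $c$ in norm.

In the range of each $E_k$ choose an orthonormal eigenbasis of $E_k\hat B\hat B^TE_k$, and list these bases in the order of increasing $k$. Then $W$ is the strictly lower block part of $\hat B\hat B^T$ plus half of its block diagonal. This proves (a). Every block of $W$ has norm at most $c$, and at most $\ell$ block diagonals are nonzero. This proves (b).

Let $k_0=\lceil\log_4n\rceil$, $E=\sum_{k\ge k_0}E_k$, $E'=I-E$ and $\check B=E\hat B$. Since $E$ commutes with $P$, (\ref{lossless}) gives
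\[
\tr\check B^T\check B=2\tr(EA_1E)+\tr(E\hat F^T\hat FE)\le2an+cn4^{-k_0}\le2an+c.
\]
Moreover, $W-W(\check B)=E'WE'+\check B(E'\hat B)^T$. Here $\|E'WE'\|\le ck_0$, $\|E'\hat B\|^2\le ck_0$ and $\|\check B\|^2\le cn$. This proves (c).
\end{proof}

From now on, we use this basis and the notation $W=W(\hat B)$.

\section{Uniform Analysis of the Regularization}

\subsection{Optimal value of the PCCP}

Put
\[
K_\e=\big|(I+\e\hat A)\xi_0+\e\hat B\eta_0\big|^2+\e|\eta_0|^2+\|\varphi\|_2^2.
\]

\begin{lemma}\label{value}
Let (A1)--(A4) hold and $0<\e\le\e_0$. Then
\begin{equation}\label{valup}
\sqrt{J_\e^*}\le(1+c\e)\sqrt{K_\e}+\e\|f_2\|_2,\qquad R(\e)\le(1+c\e)\|I+\e W\|^2.
\end{equation}
If $q=0$, $D_2=I$ and $f_2=0$, then also
\begin{equation}\label{vallow}
J_\e^*\ge(1-c\e)K_\e,\qquad R(\e)\ge(1-c\e)\|I+\e W\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Consider the $L^2$-solutions $(\xi,\eta)$ of (\ref{xi}) with $\xi(0)=\xi_0$, $\eta\in H^1(0,+\infty)$ and $\eta(0)=\eta_0$. Each of them is generated by an admissible control, whose part $w$ is found from (\ref{y}). For $q=0$, all admissible controls arise in this way. Put $\zeta=\hat F\xi-\varphi$ and
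\[
Q^2=\|\zeta\|_2^2+\|\eta\|_2^2+\e^2\|\dot\eta\|_2^2
=\|\zeta\|_2^2+\|\eta+\e\dot\eta\|_2^2+\e|\eta_0|^2.
\]
We have $\|w+f_2-\dot y\|_2\le cQ$. Also $|\dot y|\le|\dot\eta|$, with equality if $q=0$ and $D_2=I$. Thus
\begin{equation}\label{JQ}
\sqrt{J_\e(u)}\le(1+c\e)Q+\e\|f_2\|_2,
\end{equation}
and $\sqrt{J_\e(u)}\ge(1-c\e)Q$ under the additional conditions of the lemma.

To minimize $Q$, introduce
\[
\tilde\xi=(I+\e\hat A)\xi+\e\hat B\eta,\qquad
\tilde\eta=\eta+\e\dot\eta+\e(B')^T\varphi,\qquad
\tilde\varphi=(I-\e L)\varphi.
\]
Differentiating and using (\ref{inter}), we obtain
\begin{equation}\label{tilde}
\dot{\tilde\xi}=\hat A\tilde\xi+\hat B(\eta+\e\dot\eta)+(I+\e\hat A)\hat F^T\varphi
=\hat A\tilde\xi+\hat B\tilde\eta+\hat F^T\tilde\varphi.
\end{equation}
Conversely, every $L^2$-solution $(\tilde\xi,\tilde\eta)$ of (\ref{tilde}) with $\tilde\xi(0)=(I+\e\hat A)\xi_0+\e\hat B\eta_0$ comes from one of our pairs $(\xi,\eta)$. Indeed, $\eta$ is recovered from a stable first-order equation. Then $\xi$ is recovered by inverting $I+\e\hat A$, which is possible for $\e<1/a$ because $\hat A$ is similar to $A_1$.

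By (\ref{inter}),
\[
\hat F\tilde\xi-\tilde\varphi=\zeta+\e\big(A'(\zeta+\varphi)+B'\eta+L\varphi\big),
\]
and by (\ref{energy}), $\|\varphi\|_2\le Q$. Consequently, the quantity
\[
\tilde Q=\big(\|\hat F\tilde\xi-\tilde\varphi\|_2^2+\|\tilde\eta\|_2^2+\e|\eta_0|^2\big)^{1/2}
\]
satisfies $|\tilde Q-Q|\le c\e Q$. Applying (\ref{energy}) to (\ref{tilde}), we find
\[
\min\tilde Q^2=|\tilde\xi(0)|^2+\|\tilde\varphi\|_2^2+\e|\eta_0|^2,
\]
which differs from $K_\e$ by at most $c\e K_\e$. With (\ref{JQ}) and its reverse, this proves both estimates of $J_\e^*$.

For $y_0=0$ we have $K_\e\le\max\{1,\|I+\e\hat A\|^2\}J^*$. For $f_1=0$ and a suitable $x_0$ we have $K_\e=\|I+\e\hat A\|^2J^*$. Since $\|\hat A-W\|\le c$ and $\|I+\e W\|\ge1$, the estimates of $R(\e)$ follow.
\end{proof}

\subsection{Admissibility and cost of the feedback}

\begin{lemma}\label{feedback}
Let (A1)--(A4) hold. There is $c_*\ge1$ such that, whenever $\e(\nu(W)+c_*)\le\beta<1$, the closed-loop matrix of $u_\e$ is Hurwitz and
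\begin{equation}\label{fbcost}
J(u_\e)-J^*\le\frac{c}{(1-\beta)^2}\Big(\beta J^*+\e|y_0|^2+\e^2\|f_2\|_2^2\Big).
\end{equation}
\end{lemma}

This lemma is proved in Appendix B.

\subsection{Loss of stability}

Let $q=0$, $D_2=I$ and $\e\le1$. Write the closed-loop matrix in the variables $\col(\xi,\sqrt\e\,\eta)$ and multiply it by $\e$. The result is
\begin{equation}\label{closed}
\begin{pmatrix}\e\hat A&\sqrt\e\hat B\\-\sqrt\e\hat B^T+\e^{3/2}A_3P^{-1/2}&-I+\e A_4\end{pmatrix}.
\end{equation}
By Lemma \ref{structure}(a), it is within $c\e$ of $\mathcal M(\sqrt\e\hat B)$, where
\[
\mathcal M(B)=\begin{pmatrix}W(B)&B\\-B^*&-I\end{pmatrix}.
\]

We need a continuous counterpart of this matrix. For a tuple $\theta=(\theta_1,\dots,\theta_m)$ of positive numbers, let $b_\theta(t)$ be the row with the entries $\sqrt{\theta_j}\exp(2\pi i(j-1)t)$. Define compact operators on $L^2(0,1)$ and on $L^2(0,1)\oplus\mathbb C^m$ by
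\[
(V_\theta g)(t)=b_\theta(t)\int_0^tb_\theta^*g,\qquad
\mathcal M_\theta(g,\eta)=\Big(V_\theta g+b_\theta\eta,\ -\eta-\int_0^1b_\theta^*g\Big).
\]

\begin{lemma}\label{unstable}
Let $\kappa(\theta)=1$. For every $s>1$ close enough to $1$, the operator $\mathcal M_{s\theta}$ has an eigenvalue with a positive real part. So does every compact operator sufficiently close in norm to $\mathcal M_{s\theta}$, or to its extension by zero to a larger Hilbert space.
\end{lemma}

\begin{proof}
Let $z_j=z-2\pi i(j-1)$ and $\Psi(z)=\sum_j\theta_j/z_j$. Take $g(t)=\exp(zt)$ and $\eta_j=\sqrt{s\theta_j}/z_j$. The $j$th coordinate of $\eta+\int_0^tb_{s\theta}^*g$ equals $\eta_j\exp(z_jt)$. Hence
\[
\mathcal M_{s\theta}(g,\eta)=\big(s\Psi(z)g,\,-\exp(z)\eta\big),
\]
and $\lambda=-\exp z$ is an eigenvalue whenever $-\exp z=s\Psi(z)$. This equation holds for $s=1$, $z=-i\pi/2$, with $\lambda=i$. At this point all $z_j$ are imaginary, so $\gamma=\Psi'(z)>0$. The implicit function theorem gives a branch $\lambda(s)$ with $\lambda'(1)=1/(\gamma-i)$, and $\re\lambda'(1)>0$. Finally, a nonzero eigenvalue of a compact operator is isolated, and its Riesz projection depends continuously on the operator.
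\end{proof}

For $m=1$, the equation in this proof is $z+s\theta_1\exp(-z)=0$, and the critical value $\theta_1=\pi/2$ is the classical stability bound for a scalar delay equation \cite{Ha}.

\section{Main Results}

The first theorem makes the results of \cite{GK} uniform over $\mathcal C(a)$.

\begin{theorem}\label{upper}
Let (A1)--(A4) hold, and let
\begin{equation}\label{Lambda}
\Lambda=\min\Big\{\kappa(\sigma_1,\dots,\sigma_r),\ \ \frac{4a}{\pi}n+c\sqrt{n\ln n},\ \ c\ln(2+\|P\|)\Big\}.
\end{equation}
Then $\sigma_1\le2\Lambda$ and $1/\hat\e\le\Lambda+c_*$. The estimate (\ref{fbcost}) holds whenever $\beta=\e(\Lambda+c_*)<1$. For $0<\e\le\e_0$,
\begin{equation}\label{Rup}
R(\e)\le(1+c\e)\big(1+\e\sigma_1+\e^2(\Lambda+\sigma_1/2)^2\big),
\end{equation}
and for arbitrary initial states and disturbances,
\begin{equation}\label{alldata}
\sqrt{J_\e^*}\le\sqrt{R(\e)J^*}+c\sqrt{\e+\e^2\sigma_1}\,|y_0|+\e\|f_2\|_2.
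\end{equation}
\end{theorem}

\begin{proof}
Lemma \ref{tri}(a) gives $\sigma_1/2\le\nu(W)\le\kappa(\sigma_1,\dots,\sigma_r)$ and $\nu(W(\check B))\le(2/\pi)\tr\check B^T\check B$. Together with Lemma \ref{structure}(b),(c), this yields $\nu(W)\le\Lambda$. The statements on the feedback now follow from Lemma \ref{feedback}. The estimate (\ref{Rup}) follows from (\ref{valup}) and Lemma \ref{tri}(a),(c). By superposition of controls, $\sqrt{J_\e^*}$ is subadditive in the data. Split the data into $(x_0,f_1)$ and $(y_0,f_2)$. The definition of $R$ applies to the first part and (\ref{valup}) to the second, which gives (\ref{alldata}).
\end{proof}

The remaining results show how far such bounds can go. For a scalar control ($r=1$, hence $q=0$ and $D_2=1$), one number governs every problem.

\begin{theorem}\label{scalar}
Let (A1)--(A4) hold, let $r=1$, and let $\sigma=A_2^TPA_2$. Then
\begin{equation}\label{law}
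\left|\frac{R(\e)}{\Phi^2(\e\sigma)}-1\right|\le c\e,\qquad 0<\e\le\e_0.
\end{equation}
Moreover, $\sigma\hat\e\to\pi/2$ along every sequence of such problems in $\mathcal C(a)$ with $\sigma\to+\infty$.
\end{theorem}

\begin{proof}
Lemma \ref{tri}(b) for $B=\sqrt\e\hat B$ and Lemma \ref{structure}(a) give $\big|\|I+\e W\|-\Phi(\e\sigma)\big|\le c\e$. Since $\Phi\ge1$, Lemma \ref{value} implies (\ref{law}).

By Theorem \ref{upper}, $1/\hat\e\le2\sigma/\pi+c_*$, so $\liminf\sigma\hat\e\ge\pi/2$. Now take $s>1$ as in Lemma \ref{unstable} for the one-element tuple $(\pi/2)$, and put $\e=s\pi/(2\sigma)$. Use the step-function embedding of Appendix A. It turns $\sqrt\e\hat B$ into the constant function $\sqrt{s\pi/2}$, and by (\ref{step}) it places $\mathcal M(\sqrt\e\hat B)$ within $c\e$ of $\mathcal M_{s\pi/2}$. Hence the matrix (\ref{closed}) is also within $c\e$ of $\mathcal M_{s\pi/2}$, all operators being extended by zero. Since $\e\to0$, Lemma \ref{unstable} shows that (\ref{closed}) is eventually not Hurwitz. Thus $\limsup\sigma\hat\e\le s\pi/2$, and we let $s\to1$.
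\end{proof}

\begin{theorem}\label{dim}
Let $\mathcal C_n(a)$ consist of the problems in $\mathcal C(a)$ with state dimension $n$ and arbitrary $q,r$. Then, for every $\theta>0$,
\begin{equation}\label{dimlaw}
\lim_{n\to\infty}\ n\inf_{\mathcal C_n(a)}\hat\e=\frac{\pi}{4a},\qquad
\lim_{n\to\infty}\ \sup_{\mathcal C_n(a)}R(\theta/n)=\Phi^2(2a\theta).
\end{equation}
The same limits hold if $q$ and $r$ are fixed.
\end{theorem}

\begin{proof}
Theorem \ref{upper} gives $1/\hat\e\le4an/\pi+c\sqrt{n\ln n}$. Lemmas \ref{structure}(c) and \ref{tri}(b) give
\[
\|I+\e W\|\le\Phi(2an\e)+c\e\sqrt{n\ln n}.
\]
With (\ref{valup}), these inequalities prove one direction of each limit.

For the opposite direction, let $r=1$, $N=n-1$, and let $Z$ be the lower shift matrix. Take unit weights and
\[
A_1=a\Big(1-\frac1n\Big)I+\frac anZ,\qquad A_2=\col(1,0,\dots,0),\qquad A_3=0,\quad A_4=0.
\]
The pair $(A_1,A_2)$ is controllable, and the problem belongs to $\mathcal C_n(a)$. The trace of (\ref{lossless}) gives $\sigma\ge2\tr A_1\ge2a(n-2)$. By Theorem \ref{scalar}, $\limsup n\hat\e\le\pi/(4a)$ and $\liminf R(\theta/n)\ge\Phi^2(2a\theta)$.

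For prescribed $q$ and $r$, use this example in dimension $n-r+1$. Append $q$ scalar systems $\dot x_j=v_j$ and $r-q-1$ scalar systems $\dot y_j=w_j$, decoupled and with unit weights. This neither increases $\hat\e$ nor decreases $R$.
\end{proof}

Since $J_\e^*$ is a minimum over all controls, a lower bound on it also restricts designs that do not use regularization.

\begin{corollary}\label{effort}
Let (A1)--(A4) hold, $r=1$, $x_0=A_2\ne0$, $y_0=0$, $f_1=0$, $f_2=0$, and $0<\delta\le1$. Every admissible control with $J(u)\le(1+\delta)J^*$ satisfies
\[
\|w\|_2^2\ge\frac{\sigma(\sigma-c)}{4\delta}J^*.
\]
\end{corollary}

\begin{proof}
Enlarging $c$, we may assume that $\sigma\ge2/\e_0$. Put $\e=2\delta/\sigma$. Here $\xi_0=\hat B$, so (\ref{lossless}) gives $K_\e\ge(1+\e\sigma-c\e)J^*$. By (\ref{vallow}),
\[
(1+\delta)J^*+\e^2\|w\|_2^2\ge J_\e^*\ge(1+2\delta-c\e)J^*,
\]
and the claim follows.
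\end{proof}

By (\ref{Rup}), the first-order term of $R(\e)-1$ is at most $(\sigma_1+c)\e$. One might hope that smallness of this term is enough for the regularization to work. With many controls it is not, and the whole sum (\ref{kappa}) is needed.

\begin{theorem}\label{many}
Let $r\ge2$ and $s_1\ge\dots\ge s_r>0$. Put
\[
\kappa_+=\kappa(s_1,\dots,s_r),\qquad \kappa_-=\kappa(s_2,s_4,\dots,s_{2\lfloor r/2\rfloor}).
\]
Then $0\le\kappa_+-\kappa_-\le2s_1/\pi$. Over the problems in $\mathcal C(a)$ with $r$ controls, arbitrary $n$, and $\sigma_j\le s_j$ for all $j$,
\begin{equation}\label{many1}
\kappa_-\le\sup1/\hat\e\le\kappa_++c_*,
\end{equation}
\begin{equation}\label{many2}
\sup R(\e)\ge(1-c\e)\big(1+\e^2\max\{0,\kappa_--s_1/2\}^2\big),\qquad0<\e\le\e_0.
\end{equation}
In particular, over the problems in $\mathcal C(a)$ with $r$ controls and $\|\Sigma\|\le1$, for every $\theta>0$,
\begin{equation}\label{loglaw}
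\lim_{r\to\infty}(\ln r)\inf\hat\e=2\pi,\qquad
\lim_{r\to\infty}\sup R\Big(\frac{\theta}{\ln r}\Big)=1+\frac{\theta^2}{4\pi^2}.
\end{equation}
\end{theorem}

The extremal problems are constructed in Appendix C.

\section{Example: Tracking by a Chain of Integrators}

Let $\dot z_k=z_{k+1}$ for $k<n$, and $\dot z_n=w$. The cost is $\int_0^\infty|z-z_{\rm nom}|^2dt$, where the nominal trajectory and its derivative decay exponentially. For $n=2$ this is the tracking problem of \cite[Section 6]{GK} with unit weights. The tracking error satisfies (\ref{x})--(\ref{y}) with a known disturbance. Here $A_1$ is the upper shift matrix, $A_2=\col(0,\dots,0,1)$, $A_3=0$, $A_4=0$, and $S_0=A_2A_2^T$. (For $n=2$ this gives $S_0=1$. The additional summand $1$ in the value of $S_0$ in that section of \cite{GK} is a slip.) The problem belongs to $\mathcal C_n(1)$.

Let $p$ be the characteristic polynomial of $A_1-S_0P$. The return difference identity \cite{AM} reads
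\[
p(\lambda)p(-\lambda)=\sum_{k=0}^{n-1}(-\lambda^2)^k.
\]
Hence the roots of $p$ are $i\exp(i\pi k/n)$, $k=1,\dots,n-1$, and
\[
\sigma=\tr S_0P=\sum_{k=1}^{n-1}\sin\frac{\pi k}{n}=\cot\frac{\pi}{2n}.
\]
By Theorem \ref{scalar}, as $n\to\infty$,
\[
\hat\e\sim\frac{\pi^2}{4n},\qquad R(\theta/n)\to\Phi^2(2\theta/\pi).
\]
As a check, the closed-loop eigenvalues are the roots of $\e\lambda^n+p(\lambda)$. For $n=3,4,5$ the Hurwitz test gives $\sigma\hat\e=3$, $2$ and approximately $1.78$, while the limit is $\pi/2\approx1.57$.

The example also shows that the third entry in (\ref{Lambda}) has the right order. The entries $P_{jN}$ are the coefficients of $p$, so $|P_{jN}|\le2^n$. Equation (\ref{ric}) reads
\[
P_{j,k-1}+P_{j-1,k}=P_{jN}P_{kN}-\delta_{jk},
\]
where entries with a zero index vanish. Moving along antidiagonals, we get $|P_{jk}|\le n(4^n+1)$. Thus $\ln(2+\|P\|)=O(n)$, while $1/\hat\e\sim4n/\pi^2$.

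\section{Concluding Remarks}

\textbf{CRI.} In the class $\mathcal C(a)$, the regularization approach needs no margin of stabilizability, and its guarantees do not involve the decay rate of the disturbance. For $y_0=0$ and $f_2=0$, the feedback (\ref{fb}) attains a relative accuracy $\delta\le1$ as soon as $\e\le\delta/(c\min\{n,\ln(2+\|P\|)\})$.\newline
\textbf{CRII.} The dependence on the dimension cannot be removed, and its exact form is (\ref{dimlaw}). If $\|\Sigma\|\le1$ is prescribed instead of the dimension, the number of controls enters through (\ref{loglaw}).\newline
\textbf{CRIII.} Three questions are not settled here. For a fixed $r\ge2$, the two sides of (\ref{many1}) differ by at most $2s_1/\pi+c_*$, and we do not know the exact value. The control $u_{\e,1}$ of \cite{GK} is covered only for $q=0$. A semi-definite $D_1$ is not treated; by Remark \ref{needed}, it would require some quantitative substitute for detectability.

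\section{Appendix A: Proof of Lemma \ref{tri}}

\subsection{Auxiliary results}

Let $(Vg)(t)=\int_0^tg$ on $L^2(0,1)$. For a number $\theta>0$ and $Y=Vg$,
\[
\|(I+\theta V)g\|_2^2=\|Y'\|_2^2+\theta|Y(1)|^2+\theta^2\|Y\|_2^2.
\]
The last two terms form a compact positive quadratic form in $g$. Its eigenvalues $\mu$ are determined by
\[
\mu Y''+\theta^2Y=0,\qquad Y(0)=0,\qquad \mu Y'(1)=\theta Y(1).
\]
Thus $Y=\sin\rho t$ and $\mu=\theta^2/\rho^2$, where $\rho\tan\rho=\theta$. The smallest positive root gives the largest eigenvalue $\mu=\tan^2\rho$. Therefore
\begin{equation}\label{pencil}
\|I+\theta V\|=\Phi(\theta).
\end{equation}
Since $\|V\|\le1$, the function $\Phi$ is $1$-Lipschitz. It is increasing by (\ref{Phi}).

Next, let $B=\col(b_1,\dots,b_N)$ be a real column with $|B|^2=\theta>0$. Divide $[0,1]$ into consecutive intervals $I_k$ of lengths $b_k^2/\theta$. Identify the $k$th basis vector with $\operatorname{sign}(b_k)|I_k|^{-1/2}\mathbf 1_{I_k}$. Basis vectors with $b_k=0$ correspond to zero rows and columns of $W(B)$, and we place them in an additional orthogonal summand. Under this embedding, $B$ becomes the constant $\sqrt\theta$, and $W(B)=\theta\Pi V\Pi$, where $\Pi$ is the orthogonal projection onto the step functions. By the Poincar\'e inequality on each $I_k$, the norms of $(I-\Pi)V$ and $(I-\Pi)V^*$ are at most $\max_k|I_k|$. Hence
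\begin{equation}\label{step}
\|W(B)-\theta V\|\le2\max_kb_k^2.
\end{equation}

\subsection{Main part of the proof}

(a) We have $\re\xi^*X\xi=|B^T\xi|^2/2$. Since $X$ is real, replacing $\xi$ by $\bar\xi$ changes the sign of $\im\xi^*X\xi$. Therefore
\begin{equation}\label{nuabs}
\tfrac12|B^T\xi|^2+|\im\xi^*X\xi|\le\nu(X)|\xi|^2.
\end{equation}
So the symmetric part of $X$ has norm $\theta_1/2\le\nu(X)$, and the skew-symmetric part has norm at most $\nu(X)$. Together with $\nu(X)\le\theta_1/2+\|X\|$, this gives $\big|\|X\|-\nu(X)\big|\le\theta_1/2$.

To bound $\nu(X)$, we may assume that $B^TB=\diag(\theta_j)$. By continuity, it suffices to consider unit vectors $\xi$ without zero coordinates. Divide $[0,1]$ into consecutive intervals of lengths $|\xi_k|^2$, and put $\chi(t)=b_k^T\xi_k/|\xi_k|^2$ on the $k$th interval. Then $\int_0^1\chi\chi^*=B^TB$, so the coordinates $\chi_j$ are orthogonal and $\|\chi_j\|_2^2=\theta_j$. Also $\xi^*X\xi=\sum_j\langle V\chi_j,\chi_j\rangle$. Hence
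\[
\re\xi^*X\xi+\im\xi^*X\xi=\sum_j\langle U\chi_j,\chi_j\rangle,\qquad U=\frac{1-i}2V+\frac{1+i}2V^*.
\]
The functions $\exp(-i\omega_kt)$, where $\omega_k=\pi/2+2\pi k$ and $k\in\mathbb Z$, form an orthonormal basis. Direct integration shows that they are eigenfunctions of $U$ with the eigenvalues $1/\omega_k$. By Ky Fan's maximum principle and summation by parts, the last sum is at most $\sum_j\theta_j/\omega_{j-1}=\kappa(\theta_1,\dots,\theta_r)$.

(b) For $r=1$, the matrix $I+X$ is a compression of $I+\theta_1V$, up to an identity block. Since $\|I+X\|\ge1$, both inequalities follow from (\ref{pencil}) and (\ref{step}). In general, let $\theta=\tr B^TB>0$, and let $B_j$ be the nonzero columns of $B$. Then $X$ is the convex combination of the matrices $W(\sqrt\theta B_j/|B_j|)$ with the weights $|B_j|^2/\theta$. The upper bound follows from the case $r=1$.

(c) This follows from $(I+X)^T(I+X)=I+BB^T+X^TX$.

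\section{Appendix B: Proof of Lemma \ref{feedback}}

\subsection{Auxiliary results}

Put $p=\hat B^T\xi$, $e=\eta+p$ and $T=\diag(0,\e D_2^{-1/2})$, so that $0\le T\le\e I$. The feedback (\ref{fb}) means that $e=\col(0,-\e w)$. Hence the closed loop consists of (\ref{xi}) and
\begin{equation}\label{lag}
T\dot\eta+e=d,\qquad d=\e\col(0,A_3x+A_4y+Hv+f_2).
\end{equation}
By (A1) and (A2),
\begin{equation}\label{d}
|d|\le c_1\e\big(|\hat F\xi-\varphi|^2+|\eta|^2\big)^{1/2}+\e|f_2|.
\end{equation}
By (\ref{nuabs}) and Lemma \ref{structure}(a), there is $c_2\ge1$ such that, with $M=\nu(W)+c_2$,
\begin{equation}\label{M}
\tfrac12|\hat B^T\xi|^2+|\im\xi^*\hat A\xi|\le M|\xi|^2,\qquad \xi\in\mathbb C^N.
\end{equation}
Set $c_*=c_2+5c_1$ and $\delta=1-\e M$. The assumption of the lemma gives $\delta-5c_1\e\ge1-\beta>0$.

Suppose that a real $\omega$ and complex vectors $\xi,\eta,k$ satisfy
\begin{equation}\label{freq}
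i\omega\xi=\hat A\xi+\hat B\eta,\qquad i\omega T\eta+e=(I+i\omega T)k.
\end{equation}
We claim that
\begin{equation}\label{claim}
|e|^2=|\eta|^2+|\hat F\xi|^2,\qquad |e|\le5|k|/\delta.
\end{equation}
Multiply the first equation in (\ref{freq}) by $\xi^*$. By (\ref{lossless}), the real part of the result is the equality in (\ref{claim}).

If $\e|\omega|\le1-\delta/2$, the second equation in (\ref{freq}) and $|\eta|\le|e|$ give $|e|\le\sqrt2|k|+(1-\delta/2)|e|$. This implies the claim.

Otherwise $|\omega|-M>\delta/(2\e)$. Put $S=(I+i\omega T)^{-1}$, so that $\eta=k-Sp$. Diagonalizing $T$, we see that $|\im p^*Sp|\le|p|^2/2$ and $\|I-S\|\le1$. The imaginary part of the same product, together with (\ref{M}), gives
\[
|\omega||\xi|^2\le|\im\xi^*\hat A\xi|+|\im p^*\eta|\le M|\xi|^2+|p||k|.
\]
Therefore $|p|^2\le2M|\xi|^2\le(2/\e)|\xi|^2\le4|p||k|/\delta$. Since $e=k+(I-S)p$, the claim follows.

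\subsection{Main part of the proof}

Suppose that the closed-loop matrix has an eigenvalue $i\omega$. Its eigenvector satisfies (\ref{freq}) with $k=(I+i\omega T)^{-1}d$, where $\varphi=0$ and $f_2=0$. By (\ref{d}) and (\ref{claim}), $\delta|e|\le5c_1\e|e|$. Hence $e=0$. Then $\eta=0$ and $\hat F\xi=0$, so the eigenvector vanishes, which is impossible. The same argument applies to all smaller $\e$. Since the matrix is Hurwitz for small $\e$, it is Hurwitz for the given $\e$ by continuity of the eigenvalues.

Let $(\xi^o,\eta^o)$, $\eta^o=-\hat B^T\xi^o$, be the optimal process of the ROCP. The differences $\xi-\xi^o$ and $\eta-\eta^o$ satisfy (\ref{xi}) with $\varphi=0$ and a zero initial state, and they produce the same function $e$. Extend them by zero to $t<0$. By (\ref{lag}), their Fourier transforms satisfy (\ref{freq}), where $(I+i\omega T)k$ is the Fourier transform of $d-T\dot\eta^o$ plus the constant $T(\eta_0-\eta^o(0))$. For $0\le\tau\le\e$,
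\[
\frac1{2\pi}\int_{-\infty}^{+\infty}\frac{\tau^2\,d\omega}{1+\omega^2\tau^2}=\frac\tau2\le\e.
\]
Thus (\ref{claim}) and the Plancherel theorem yield
\[
\delta\|e\|_2\le5\big(\|d\|_2+\e\|\dot\eta^o\|_2+\sqrt\e\,|\eta_0-\eta^o(0)|\big).
\]
By (\ref{d}) and (\ref{energy}), $\|d\|_2\le c_1\e(\sqrt{J^*}+\|e\|_2)+\e\|f_2\|_2$. Consequently,
\begin{equation}\label{efinal}
(1-\beta)\|e\|_2\le c\big(\e\sqrt{J^*}+\e\|f_2\|_2+\e\|\dot\eta^o\|_2+\sqrt\e|y_0|+\sqrt\e|\eta^o(0)|\big).
\end{equation}
Here $\e\le\beta$, and $\e|\eta^o(0)|^2\le2\e M|\xi_0|^2\le2\beta J^*$ by (\ref{M}).

It remains to estimate $\dot\eta^o$. Let $\hat A_0=\hat A-\hat B\hat B^T=-\hat A^T-\hat F^T\hat F$. By Lemmas \ref{tri}(a) and \ref{structure}(a), $\|\hat A_0\|\le cM$. Put $\psi=\hat A_0\xi^o$. Then (\ref{inter}) gives
\[
\dot\psi=\hat A_0\psi-\hat F^TL\varphi,\qquad \dot\eta^o=-\hat B^T\psi-(B')^T\varphi.
\]
Applying (\ref{energy}) to the triple $(\psi,-\hat B^T\psi,-L\varphi)$, we obtain
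\[
\|\hat B^T\psi\|_2^2\le|\hat A_0\xi_0|^2+\|L\varphi\|_2^2\le cM^2J^*.
\]
Hence $\e\|\dot\eta^o\|_2\le c\beta\sqrt{J^*}$. Since $J(u_\e)-J^*=\|e\|_2^2$, the estimate (\ref{efinal}) implies (\ref{fbcost}).

\section{Appendix C: Proof of Theorem \ref{many}}

\subsection{Auxiliary results}

\begin{lemma}\label{realize}
Let $B$ be a real $N\times r$ matrix whose rows satisfy $0<|b_k|\le1$. There is a family of problems in $\mathcal C(1)$ with $q=0$ and unit weights, depending on a small $\mu>0$, with the following properties as $\mu\to0$. First, $\Sigma\to B^TB$. Second, for every fixed $\e>0$, $\|I+\e\hat A\|\to\|I+\e W(B)\|$, and the closed-loop eigenvalues of $u_\e$ tend to those of $\e^{-1}\mathcal M(\sqrt\e B)$.
\end{lemma}

\begin{proof}
The matrix $X=W(B)$ is lower triangular, with diagonal entries in $(0,1/2]$. Fix $S=\diag(\delta,\delta^2,\dots,\delta^N)$ with $\delta>0$ so small that $\|SXS^{-1}\|\le1$. Take
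\[
A_1=SXS^{-1},\qquad A_2=\mu SB,\qquad A_3=0,\qquad A_4=0.
\]
Since $X-BB^T=-X^T$ is Hurwitz, (A3) holds, and the problem belongs to $\mathcal C(1)$ for small $\mu$. In the variable $x'=(\mu S)^{-1}x$, the slow equation is $\dot x'=Xx'+By$. The Riccati solution $P'=\mu^2SPS$ satisfies
\[
P'X+X^TP'-P'BB^TP'+\mu^2S^2=0.
\]
For $\mu=0$, this equation has the stabilizing solution $I$. Its linearization there is an invertible Lyapunov operator. By the implicit function theorem and the uniqueness of the stabilizing solution, $P'\to I$.

Now $\Sigma=B^TP'B$, and $\|I+\e\hat A\|$ is the norm of $I+\e X$ in the metric $P'$. The feedback is $w=-(y+B^TP'x')/\e$. Writing the closed loop in the variables $\col(x',\sqrt\e y)$ and letting $\mu\to0$, we obtain all the assertions.
\end{proof}

\subsection{Main part of the proof}

Both $\kappa_+$ and $\kappa_-$ are linear in $(s_j)$. So it suffices to compare them for tuples consisting of $k$ ones followed by zeros. For such a tuple,
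\[
0\le\frac\pi2(\kappa_+-\kappa_-)=\sum_{\lfloor k/2\rfloor<j\le k}\frac1{4j-3}\le\frac{\lceil k/2\rceil}{4\lfloor k/2\rfloor+1}\le1.
\]
The upper bound in (\ref{many1}) is contained in Theorem \ref{upper}.

For the lower bounds, let $m=\lfloor r/2\rfloor$, $0<\alpha<1$, and $\tau=(\alpha s_2,\alpha s_4,\dots,\alpha s_{2m})$. Then $\kappa(\tau)=\alpha\kappa_-$. For $g(t)=\exp(-i\pi t/2)$, the coordinates of $b_\tau^*g$ are $\sqrt{\tau_j}\exp(-i\omega_{j-1}t)$. They are eigenfunctions of the operator $U$ of Appendix A, and so $\nu(V_\tau)\ge\alpha\kappa_-$. Take $s>1$ as in Lemma \ref{unstable} for the tuple $\tau/\kappa(\tau)$, and put $\e_1=s/(\alpha\kappa_-)$.

For $K\ge m$, let $B_K$ be the complex $K\times m$ matrix with the rows $K^{-1/2}b_\tau(k/K)$, $k=1,\dots,K$. By the orthogonality of discrete harmonics, $B_K^*B_K=\diag(\tau_j)$. Identify $\mathbb C^K$ with the step functions on $K$ equal subintervals of $[0,1]$. The integral kernels converge in $L^2$, and therefore, in the operator norm,
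\[
W(B_K)\to V_\tau,\qquad \mathcal M(\sqrt{\e_1}B_K)\to\mathcal M_{\e_1\tau}\qquad(K\to\infty).
\]
Fix $K$ so large that the rows of $B_K$ have norm at most $1$, that $\nu(W(B_K))\ge\alpha^2\kappa_-$, and that $\mathcal M(\sqrt{\e_1}B_K)$ has an eigenvalue with a positive real part.

Replace each entry $\gamma_1+i\gamma_2$ of $B_K$ by the block $\left(\begin{smallmatrix}\gamma_1&-\gamma_2\\ \gamma_2&\gamma_1\end{smallmatrix}\right)$. If $r$ is odd, append a zero column. This gives a real $2K\times r$ matrix $B$. The diagonal $2\times2$ blocks of $BB^T$ are scalar, so $W(B)$ is obtained from $W(B_K)$ by the same replacement. The same is true of $\mathcal M(\sqrt{\e_1}B)$, apart from a decoupled entry $-1$ for odd $r$. Such a replacement turns a matrix $X$ into one unitarily equivalent to $X\oplus\bar X$. Hence $\mathcal M(\sqrt{\e_1}B)$ has an eigenvalue with a positive real part, and by Lemma \ref{tri}(a),
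\[
\|W(B)\|\ge\alpha^2\kappa_--s_1/2.
\]
The eigenvalues of $B^TB$ are $\tau_1,\tau_1,\dots,\tau_m,\tau_m$, and $0$ for odd $r$. They are strictly smaller than the corresponding $s_j$.

Apply Lemma \ref{realize} to $B$. For small $\mu$, the resulting problems satisfy $\sigma_j\le s_j$ and $\hat\e\le\e_1$. By the first inequality in (\ref{vallow}) and Lemma \ref{tri}(c),
\[
\liminf_{\mu\to0}R(\e)\ge(1-c\e)\big(1+\e^2\|W(B)\|^2\big).
\]
Letting $s\to1$ and $\alpha\to1$ proves (\ref{many1}) and (\ref{many2}).

Finally, for $s_1=\dots=s_r=1$ we have $\kappa_\pm=(\ln r)/(2\pi)+O(1)$. Thus (\ref{loglaw}) follows from (\ref{many1}), (\ref{many2}) and (\ref{Rup}).

\begin{thebibliography}{99}

\bibitem{GK} Glizer, V.Y., Kelis, O.: Singular infinite horizon quadratic control of linear systems with known disturbances: a regularization approach. arXiv:1603.01839 (2016)

\bibitem{Ts} Tsiamis, A., Ziemann, I., Morari, M., Matni, N., Pappas, G.J.: Learning to control linear systems can be hard. arXiv:2205.14035 (2022)

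\bibitem{JO} Jameson, A., O'Malley, R.E.: Cheap control of the time-invariant regulator. Appl. Math. Optim. 1, 337--354 (1975)

\bibitem{OR} O'Reilly, J.: Partial cheap control of the time-invariant regulator. Internat. J. Control 37, 909--927 (1983)

\bibitem{SS} Saberi, A., Sannuti, P.: Cheap and singular controls for linear quadratic regulators. IEEE Trans. Automat. Control 32, 208--219 (1987)

\bibitem{GKbook} Glizer, V.Y., Kelis, O.: Singular Linear-Quadratic Zero-Sum Differential Games and $H_\infty$ Control Problems: Regularization Approach, Birkh\"auser, Cham (2022)

\bibitem{GT} Glizer, V.Y., Turetsky, V.: Asymptotic solution of a cheap control game with slow and fast state variables. arXiv:2604.25236 (2026)

\bibitem{Ser} Seron, M.M., Braslavsky, J.H., Kokotovic, P.V., Mayne, D.Q.: Feedback limitations in nonlinear systems: from Bode integrals to cheap control. IEEE Trans. Automat. Control 44, 829--833 (1999)

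\bibitem{GS} Guerra, M., Sarychev, A.: Measuring singularity of generalized minimizers for control-affine problems. arXiv:0809.2363 (2008)

\bibitem{SK} Saberi, A., Khalil, H.: Quadratic-type Lyapunov functions for singularly perturbed systems. IEEE Trans. Automat. Control 29, 542--550 (1984)

\bibitem{YZH} Yang, X., Zhu, J.J., Hodel, A.S.: Singular perturbation margin and generalised gain margin for linear time-invariant systems. Internat. J. Control 88 (2015)

\bibitem{HP} Howe, S., Parpas, P.: Arbitrarily tight bounds on a singularly perturbed linear-quadratic optimal control problem. arXiv:1702.04320 (2017)

\bibitem{GoKr} Gohberg, I.C., Krein, M.G.: Theory and Applications of Volterra Operators in Hilbert Space, American Mathematical Society, Providence, RI (1970)

\bibitem{KP} Kwapie\'n, S., Pe{\l}czy\'nski, A.: The main triangle projection in matrix spaces and its applications. Studia Math. 34, 43--68 (1970)

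\bibitem{LT} Lyubich, Yu., Tsedenbayar, D.: The norms and singular numbers of polynomials of the classical Volterra operator in $L_2(0,1)$. Studia Math. 199, 171--184 (2010)

\bibitem{KKO} Kokotovic, P.V., Khalil, H.K., O'Reilly, J.: Singular Perturbation Methods in Control: Analysis and Design, Academic Press, London (1986)

\bibitem{Ha} Hayes, N.D.: Roots of the transcendental equation associated with a certain difference-differential equation. J. London Math. Soc. 25, 226--232 (1950)

\bibitem{AM} Anderson, B.D.O., Moore, J.B.: Linear Optimal Control, Prentice-Hall, Englewood Cliffs, NJ (1971)

\end{thebibliography}
\end{document}
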